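# The generative bootstrap without smoothness: a birthday test and a blessing of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing guarantee for the generative bootstrap of a cube-root estimator requires a learned density with bounded derivatives, which rules out typical GANs. We remove this requirement for isotonic regression on a score built from covariates of dimension above three. Suppose that two draws from the data distribution, or from the generator, fall within distance $r$ with probability of order at most $\omega(r)$, where $\int_0^1\omega(r)r^{-4}dr<\infty$. Then weak consistency of the generator makes the bootstrap valid for all but a vanishing fraction of linear perturbations of the score and of evaluation points. Nothing is assumed to be smooth, and the ambient dimension is unrestricted. The integral test is sharp, and memorizing the data with any fixed probability destroys validity. In intrinsic dimension $\beta$, a penalized GAN has error $n^{-(\beta-3)/(2\beta)}+n^{-1/3}$ up to logarithms. This rate improves with the dimension and is minimax optimal in dimensions four to eight.

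## 1 Introduction

The bootstrap of Efron (1979) fails for estimators that converge at the cube-root rate (Kosorok, 2008; Sen et al., 2010). Their limit laws depend on a derivative, which the empirical measure does not reproduce. The classical remedy is to assume that the data distribution is smooth and to resample from a smooth estimate of it.

Tran et al. (2026) proposed resampling from a generative model instead. For regular M-estimators, their main condition on the generator is Wasserstein consistency. For isotonic regression they also need a learned density with two bounded derivatives, and on this ground they prefer flows to generative adversarial networks (GANs). They suggest that generative models can ease the curse of dimensionality, and support this by simulation. Two questions remain. Can a rough or singular generator be trusted with an irregular estimator? And what does the dimension cost?

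We answer both for isotonic regression of a response $Y$ on a score $s(X)+\langle w,X\rangle$, where $X\in\mathbb R^d$. This is the estimator used for monotone index models and for calibrating a predictor. What matters is how often two synthetic observations nearly coincide.

- **(a)** If collisions at distance $r$ have probability $O(\omega(r))$ and $\int_0^1\omega(r)r^{-4}dr<\infty$, weak consistency of the generator implies bootstrap consistency, uniformly in $d$. The integral condition cannot be weakened (Theorem 3.1).
- **(b)** If $\omega(r)=r^\beta$, a generator with weak error $\delta_n$ has bootstrap error $\delta_n^{1-3/\beta}+n^{-1/3}$, up to logarithms (Theorem 3.2). A penalized GAN achieves $\delta_n=n^{-1/2}$ in every dimension (Theorem 5.1).
- **(c)** A generator that returns a random training point with any fixed positive probability is invalid (Theorem 4.1).
- **(d)** For $d\le3$, weak consistency is insufficient even when the covariate law is reproduced exactly. For $4\le d\le8$, no method improves on the GAN's rate by more than logarithms (Theorem 4.2).

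The dimension helps because almost every one-dimensional projection of a measure of dimension above three has a differentiable density. The projection therefore supplies the smoothness that was previously asked of the generator. Our guarantees accordingly hold for all but a vanishing fraction of vectors $w$ and evaluation points. Remark 4.1 shows that some exceptional set is unavoidable.

Section 2 sets up the problem and discusses related work. Sections 3 and 4 contain the guarantees and their limits, and Section 5 treats particular generators. The main proofs are in Section 6, and the lemmas they use are in Sections 7 and 8.

## 2 Generative bootstrap for regression on a score

### 2.1 A general framework

Let $(X_i,Y_i)$, $i\le n$, be independent with law $P$ on $\mathbb R^d\times[0,1]$, and let $P_n$ be their empirical measure. A generator $\hat G_n$ maps noise with known law $P_U$ into $\mathbb R^d\times[0,1]$. Put $Q_n=\hat G_n\#P_U$, and let $\mathcal O$ be the $\sigma$-field of the data and the training randomness.

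Fix a measurable $s:\mathbb R^d\to\mathbb R$, such as a pretrained predictor or zero. For $w\in\mathbb R^d$, the *score* is
$$S=s(X)+\langle w,X\rangle .$$
For a law $Q$, let $f_Q:\mathbb R\to[0,1]$ minimize $\mathrm E_Q(Y-f(S))^2$ over nondecreasing $f$. Any measurable choice of minimizer will do. For $t\in\mathbb R$, put $\theta(Q)=f_Q(t)$. Then $\theta(P_n)$ is the isotonic regression estimator and $\theta(P)$ is its target. We do not assume that $\mathrm E[Y\mid S]$ is monotone.

Let $Q^{(n)}$ be the empirical measure of $n$ draws from $Q$. With $(w,t)$ held fixed, define
$$H_n^Q(x)=\Pr\{n^{1/3}(\theta(Q^{(n)})-\theta(Q))\le x\},\qquad \mathrm{err}_n=\|H_n^{Q_n}-H_n^P\|_\infty .$$
The generative bootstrap estimates $H_n^P$ by $H_n^{Q_n}$.

Cube-root behavior occurs where the slope is positive. Let $\mathcal R_\eta$ be the set of $(w,t)$ at which $f_P'(t)$, the density of $S$, and $\mathrm{Var}(Y\mid S=t)$ exist and are at least $\eta$. To measure sets of pairs, we draw $w\sim N(0,I_d)$ and $t\sim N(0,1)$, independently of each other and of $\mathcal O$. Rescaling $X$ makes the perturbation of $s$ as small as desired, at the cost of constants.

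**Definition 2.1 (Consistency).** The bootstrap is *consistent* if $\mathrm{err}_n1\{(w,t)\in\mathcal R_\eta\}\to0$ in probability for every $\eta>0$.

For fixed $P$ and $s$, consistency then holds under any law of $(w,t)$ that has a density.

**Definition 2.2 (Collision function).** For independent covariate vectors $X,X'$ drawn from $Q$, put
$$c_Q(r)=\mathrm E\exp\{-\|X-X'\|^2/(2r^2)\},\qquad 0<r\le1 .$$

**Definition 2.3 (Weak discrepancy).** Put $\phi_j^Q(\xi)=\mathrm E_Q[Y^je^{i\xi S}]$ and
$$\Delta(\xi)^2=\sum_{j=0}^2\mathrm E_w|\phi_j^Q(\xi)-\phi_j^P(\xi)|^2,\qquad D(Q,P)^2=\int\frac{\Delta(\xi)^2\,d\xi}{(1+|\xi|)\log^2(e+|\xi|)} .$$

The weight is integrable, so $\mathrm ED(P_n,P)^2\le C/n$ with an absolute constant $C$. Convergence in total variation implies convergence in $D$. So does convergence in the Wasserstein distance $\mathsf W_1$ when $s$ is $K$-Lipschitz, since Minkowski's inequality gives $\Delta(\xi)\le C(1+K)(1+|\xi|)\mathsf W_1(Q,P)$.

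### 2.2 Examples

**Example 2.1 (Flows).** If some $k$ coordinates of $X$ have a joint density bounded by $K$, then $c_Q(r)\le K(2\pi)^{k/2}r^k$. This covers flows with a bounded noise density and a Jacobian determinant bounded below, including piecewise linear ones.

**Example 2.2 (GANs).** Let the noise be uniform on $[0,1]^k$. Suppose the covariate part of the generator satisfies $\|G(z)-G(z')\|\ge\|z-z'\|/K$. Then $c_Q(r)\le(2\pi)^{k/2}K^kr^k$. The law $Q$ may be singular, and the response part of the generator is arbitrary.

**Example 2.3 (Diffusions and Efron's bootstrap).** Let $d\ge4$ be fixed and let $X$ have a bounded density. Form $Q_n$ by adding $N(0,\sigma^2I_d)$ noise to the covariates in $P_n$. This is the output of a diffusion on the covariates that uses the exact empirical score and is stopped early. Efron's bootstrap is the case $\sigma=0$.

Pairs drawn from the same observation contribute at most $n^{-1}\min\{1,(r/\sigma)^4\}$ to $c_{Q_n}(r)$. The other pairs contribute a nondecreasing function $c^\circ(r)$ with mean at most $Cr^4$. For any such function, summing over dyadic $r$ gives
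$$\sup_{0<r\le1}c^\circ(r)/r^\beta=O_P(1)\qquad\text{for every }\beta<4. \tag{2.1}$$

### 2.3 Discussion

Smoothed bootstraps for monotone estimators were developed by Kosorok (2008), Sen et al. (2010), and Groeneboom and Jongbloed (2024). Cattaneo et al. (2020, 2024) instead reshape the estimator using an estimated derivative. These methods assume smoothness. Subsampling (Politis and Romano, 1994) needs only a limit law, but it does not tell us whether a given generator can be trusted.

Lin and Han (2026) prove weak convergence of the generative bootstrap process, including for GANs. That property does not settle the cube-root case, since Efron's bootstrap also has it. Chang et al. (2026) obtain total variation rates for a diffusion bootstrap under Hölder conditions. Those rates worsen with the dimension.

We borrow several ideas. Smoothness of typical projections goes back to Marstrand (1954) and Kaufman (1968), and its Sobolev form is in Peres and Schlag (2000). Genericity under linear perturbations is the notion of prevalence of Hunt et al. (1992). Arora et al. (2018) used near-duplicates as a "birthday test" of the diversity of a GAN.

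Lemma 7.3 follows the strategy of Han and Kato (2022), which combines localization, Gaussian coupling and anti-concentration. Their theorem assumes a smooth monotone regression function and independent errors, so it does not apply to the laws considered here.

## 3 Theory for generators that rarely collide

Fix a constant $K$ and a nondecreasing function $\omega:(0,1]\to(0,\infty)$. In Theorems 3.1(a) and 3.2, the objects $d$, $P$ and $s$ may change arbitrarily with $n$. The conclusions are therefore uniform over them.

**Assumption 3.1 (Data).** $\mathrm E_P(|s(X)|+\|X\|)\le K$, and $c_P(r)\le K\omega(r)$ for all $r\in(0,1]$.

**Assumption 3.2 (Generator).**

- (a) $D(Q_n,P)=o_P(1)$.
- (b) $c_{Q_n}(r)\le K_n\omega(r)+b_n$ for all $r\in(0,1]$, where $K_n=O_P(1)$ and $b_n=o_P(1/(n\log^2n))$.

Assumption 3.1 places no restriction on the law of $Y$ given $X$. For $X\sim N(0,I_d/d)$, its collision bound holds with $\omega(r)=r^\beta$ and the same constant for all $d\ge\beta$. Assumption 3.2(b) involves only the generator, and the term $b_n$ allows it to be discrete.

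The relevant condition on $\omega$ is
$$\int_0^1\frac{\omega(r)}{r^4}\,dr<\infty . \tag{3.1}$$
For counterexamples we use the *probit model*: $s=0$, $X\sim N(0,I_d)$, and $Y$ is Bernoulli with mean $\Phi(X^{(1)})$. Here $\Phi$ is the normal distribution function and $X^{(1)}$ is the first coordinate.

**Theorem 3.1 (Bootstrap consistency, integral test).**

- (a) If (3.1) holds, then Assumptions 3.1 and 3.2 imply that the bootstrap is consistent.
- (b) Let $\omega(r)=r^3L(r)$, where $L\le1$ is nondecreasing and $L(r)/\sqrt r$ is nonincreasing. Suppose (3.1) fails. Then for each $d\ge4$ the probit model admits a generator whose bootstrap is inconsistent, although Assumptions 3.1 and 3.2 hold with $b_n=0$ and $Q_n\to P$ in total variation.

For example, $\omega(r)=r^3/\log^\gamma(e/r)$ guarantees consistency if and only if $\gamma>1$. (Replacing $e$ by a larger constant meets the monotonicity condition in (b).) The exponent three is natural. At the resolution $r=n^{-1/3}$ of the estimator, $r^3=1/n$ is the probability that Efron's bootstrap draws the same point twice.

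**Theorem 3.2 (Rate).** Let Assumptions 3.1 and 3.2 hold with $\omega(r)=r^\beta$, $\beta>3$, and $b_n=O_P(n^{-3})$. Suppose $D(Q_n,P)=O_P(\delta_n)$ with $n^{-1/2}\le\delta_n\le1$. Then, for every $\eta>0$,
$$\mathrm{err}_n1\{(w,t)\in\mathcal R_\eta\}=O_P\big((\delta_n^{1-3/\beta}+n^{-1/3})\log^4n\big).$$

For $\delta_n=n^{-1/2}$ and $\beta\ge9$, the error is $n^{-1/3}$ up to logarithms. Han and Kato (2022) obtain this accuracy for the Chernoff approximation with a twice differentiable regression function and known nuisance parameters.

With a larger exponent, the same mechanism covers other statistics. Fix $P$ and a continuous $s:\mathbb R^d\to\mathbb R^k$. Let $S=s(X)+\mathbf WX$, where $\mathbf W$ is a standard Gaussian $k\times d$ matrix independent of $\mathcal O$. Write $Q^{\mathbf W}$ for the law of $(S,Y)$ under $Q$.

Let $J_n(\nu)$ be the distribution function of any root based on $n$ draws from $\nu$. Write $\nu_n\to_m\nu$ if, for each integer $j\ge0$, the density of $\mathrm E_{\nu_n}[Y^j;S\in\cdot]$ and its derivatives up to order $m$ converge uniformly to those under $\nu$. Call $J_n$ *$m$-stable* at $\nu$ if $\nu_n\to_m\nu$ implies $\|J_n(\nu_n)-J_n(\nu)\|_\infty\to0$. This says that smoothed bootstraps are consistent at $\nu$.

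**Theorem 3.3 (Other statistics).** Let $Q_n\to P$ weakly in probability. Suppose $c_P(r)\le Kr^\beta$ and $c_{Q_n}(r)\le K_nr^\beta$, with $K_n=O_P(1)$ and $\beta>2(k+m)$. Then $\|J_n(Q_n^{\mathbf W})-J_n(P^{\mathbf W})\|_\infty\to0$ in probability on any event on which $J_n$ is $m$-stable at $P^{\mathbf W}$.

We do not claim that the exponent in Theorem 3.3 is sharp.

## 4 Theory for memorization and low dimensions

**Theorem 4.1 (Memorization).** Fix $P$ and $s$ satisfying Assumption 3.1 with (3.1), and suppose some $\mathcal R_\eta$ has positive probability. Let $Q_n'$ satisfy Assumption 3.2, and fix $\alpha\in(0,1]$. Then the bootstrap from $Q_n=(1-\alpha)Q_n'+\alpha P_n$ is inconsistent. It remains so if the center $\theta(Q_n)$ is replaced by any function of $(\mathcal O,w,t)$.

By Example 2.3 and the case $\alpha=1$, Assumption 3.2(b) cannot allow $b_n=1/n$. Its bound on $b_n$ is thus sharp up to the factor $\log^2n$.

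**Theorem 4.2 (Low dimensions and optimality).**

- (a) Let $d\le3$. The probit model admits a generator whose bootstrap is inconsistent, although it has exactly the right covariate law and $\mathsf W_1(Q_n,P)\to0$.
- (b) Let $4\le d\le8$ and $s=0$. Let $\mathcal P_d$ consist of all laws with $X\sim N(0,I_d)$ and $Y\in\{0,1\}$. There are $\eta,c>0$ such that, for large $n$, every estimator $\hat H$ based on the data and $(w,t)$ satisfies
$$\sup_{P\in\mathcal P_d}\Pr\big\{(w,t)\in\mathcal R_\eta,\ \|\hat H-H_n^P\|_\infty\ge cn^{-(d-3)/(2d)}\big\}\ge c .$$

Part (a) includes the case of one covariate studied by Tran et al. (2026). It confirms that they needed an assumption beyond Wasserstein consistency. We do not determine the minimax rate for $d\ge9$.

**Remark 4.1.** Take the example in (a) with $d=1$ and append three independent Gaussian covariates. The resulting generator satisfies the hypotheses of Theorem 3.1(a), but it fails along the first axis. Hence those hypotheses cannot give validity for every prescribed score.

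## 5 GAN, flow and diffusion bootstraps

Suppose $s$ is $K$-Lipschitz and Assumption 3.1 holds with $\omega(r)=r^\beta$ for some $\beta\in(3,4]$. Theorem 3.1 then covers every Wasserstein-consistent flow in Example 2.1 and every Wasserstein-consistent GAN in Example 2.2, provided $k\ge4$ and the constants there are $O_P(1)$. For fixed $P$, it also covers Example 2.3 with $\sigma=n^{-a}$ and $0<a<1/3$: decrease $\beta$ below $\min(4,1/a)$.

Wasserstein consistency is generally unattainable when $d$ grows quickly. The following generator avoids it, and meets the collision bound by construction. Let $P_U$ be uniform on $[0,1]$, and let $\mathcal G$ be the set of all ReLU networks from $[0,1]$ into $\mathbb R^d\times[0,1]$. Let $\hat G_n$ minimize
$$nD(G\#P_U,P_n)^2+\sup_{1/n\le r\le1}\frac{c_{G\#P_U}(r)}{\omega(r)} \tag{5.1}$$
over $\mathcal G$, up to an additive error of one. The first term is a kernel discriminator loss, as in Li et al. (2015) and Dziugaite et al. (2015). The second is a repulsion penalty, similar in spirit to that of Zhao et al. (2017).

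**Theorem 5.1 (GAN bootstrap).** Under Assumption 3.1 and (3.1), this generator satisfies Assumption 3.2 with $D(Q_n,P)=O_P(n^{-1/2})$ and $b_n=O_P(n^{-3})$. Its bootstrap is therefore consistent for any sequence of dimensions. If $\omega(r)=r^\beta$, its error on $\mathcal R_\eta$ is
$$O_P\big((n^{-(\beta-3)/(2\beta)}+n^{-1/3})\log^4n\big).$$

Every law in $\mathcal P_d$ has $c_P(r)\le r^d$, so this rate matches Theorem 4.2(b) up to logarithms. The theorem concerns a near-minimizer of (5.1) and does not analyze an algorithm for finding one.

## 6 Proofs of main theorems

We first fix notation. Put $h=n^{-1/3}$. Let $\mathbb B$ be a two-sided Brownian motion and $\mathbb D=\arg\min_y\{\mathbb B(y)+y^2\}$. The variable $\mathbb D$ is symmetric, has a bounded, continuous and positive density, and satisfies $\Pr(|\mathbb D|>x)\le Ce^{-x^3/C}$ (Groeneboom, 1989). Let $\mathrm{Ch}_\kappa$ be the distribution function of $\kappa\mathbb D$. Constants $c,C$ may change from line to line.

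For given $(w,t)$, write
$$I_r=1\{S\le t+r\}-1\{S\le t\},\qquad F_j^Q(r)=\mathrm E_Q[Y^jI_r].$$
Let $p_j$ be the density of $\mathrm E_P[Y^j;S\in\cdot]$, and put $N_j(r)=F_j^P(r)-p_j(t)r$. Define
$$p=p_0(t),\quad a=\frac{p_1(t)}p,\quad v=p_2(t)-a^2p,\quad \lambda=p_1'(t)-ap_0'(t),\quad \kappa=\frac{(4v\lambda)^{1/3}}p .$$
Averaging over the Gaussian vector $w$ gives the basic inequality
$$\mathrm E_w|\phi_j^Q(\xi)|^2=\mathrm E\big[(YY')^je^{i\xi(s(X)-s(X'))}e^{-\xi^2\|X-X'\|^2/2}\big]\le c_Q(1/|\xi|),\qquad|\xi|\ge1. \tag{6.1}$$

**Definition 6.1 (Good laws).** Let $a\in[0,1]$ and $p,v,\lambda\in[1/M,M]$ be any constants. Put $\Gamma(r)=\mathrm E_Q[(Y-a)I_r]$ and $V(r)=\mathrm E_Q[(Y-a)^2I_r]$. The law $Q$ is *$(M,T,\epsilon)$-good* with constants $(a,p,v,\lambda)$ if the following hold.

- (G1) For all $r$, $\ |F_0^Q(r)|\le M(|r|+h)$ and $\Gamma(r)\ge(r^2\wedge1)/M-Mh^2$.
- (G2) For $|r|\le Th$,
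$$|F_0^Q(r)-pr|+|V(r)-vr|\le\epsilon h,\qquad|\Gamma(r)-\lambda r^2/2|\le\epsilon h^2,\qquad Q(S=t+r)\le\epsilon h^2 .$$

### 6.1 Proof of Theorems 3.1(a) and 3.2

Fix $\eta,\gamma>0$, and take $M$ and the event $\mathcal E$ from Lemma 7.2. Apply Lemma 7.1 conditionally on $\mathcal O$, with $Q=Q_n$ and some $\ell\le h$. It gives $q_j$ and $\varepsilon$ such that
$$|q_j-p_j(t)|\le\varepsilon,\qquad|F_j^{Q_n}(r)-q_jr-N_j(r)|\le\varepsilon(r^2+\ell^2)\quad\text{for all }r. \tag{6.2}$$
We work on $\mathcal E\cap\{\varepsilon\le\varepsilon_0\}$, where $\varepsilon_0$ is small in terms of $M$. Constants may depend on $M$.

**Step 1: Show that $Q_n$ is good.** Put $\tilde a=q_1/q_0$, so that $|\tilde a-a|\le C\varepsilon$. Since $a(1-a)\ge v/p\ge M^{-2}$, we have $\tilde a\in[0,1]$. The linear terms cancel in $\tilde\Gamma=F_1^{Q_n}-\tilde aF_0^{Q_n}$. Since $|N_0(r)|\le Mr^2$, this leaves
$$|\tilde\Gamma(r)-(N_1(r)-aN_0(r))|\le C\varepsilon(r^2+\ell^2). \tag{6.3}$$

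Let $r_0=16M^2$. For $|r|\le r_0$, Lemma 7.2 and (6.3) give $\tilde\Gamma(r)\ge3(r^2\wedge1)/(4M)-C\varepsilon\ell^2$. By Markov's inequality and (6.2), the $Q_n$-probability that $S\notin(t-r_0,t+r_0]$ is at most $1/(16M)+C\varepsilon\le1/(4M)$. This bounds the change in $\tilde\Gamma$ beyond $\pm r_0$. Hence
$$\tilde\Gamma(r)\ge(r^2\wedge1)/(2M)-C\varepsilon\ell^2\qquad\text{for all }r. \tag{6.4}$$
The other half of (G1) follows from (6.2) for $|r|\le1$ and is trivial otherwise.

For $|r|\le Th$, (6.2) and (6.3) give the first two bounds in (G2), with $\epsilon=CT^2(\varepsilon+h)+R_T$ and $R_T$ as in Lemma 7.2. The function $q_0r+N_0(r)$ is continuous, so (6.2) also bounds each atom in this range by $4T^2\varepsilon h^2$. Thus $Q_n$ is $(M',T,\epsilon)$-good with constants $(\tilde a,p,v,\lambda)$, where $M'$ depends only on $M$.

**Step 2: Locate the center.** Put $r_1=\sqrt\varepsilon\,\ell$. By (6.2)–(6.4),
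$$\inf_r\tilde\Gamma(r)\ge-Cr_1^2,\qquad\tilde\Gamma(\pm r_1)\le Cr_1^2,\qquad\pm F_0^{Q_n}(\pm r_1)\ge r_1/(4M).$$
Let $u=\tilde a+C'r_1$ with $C'$ large. Then $\mathrm E_{Q_n}[(Y-u)I_r]$ is at least $-Cr_1^2$ for all $r\le0$, and is smaller than this at $r=r_1$. Lemma 8.1 gives $\theta(Q_n)\le u$. The lower bound is symmetric, so $|\theta(Q_n)-\tilde a|\le C'\sqrt\varepsilon\,\ell$.

**Step 3: Conclude.** Lemma 7.3 and the boundedness of the density of $\mathbb D$ yield
$$\|H_n^{Q_n}-\mathrm{Ch}_\kappa\|_\infty\le C\big\{T^6(\varepsilon+h)+T^4(R_T+h\log n)+e^{-T^3/C}+\sqrt\varepsilon\,\ell/h\big\}. \tag{6.5}$$
The law $P$ satisfies (6.2) with $\varepsilon=0$, and $\theta(P)=a$. So $H_n^P$ satisfies (6.5) with $\varepsilon=0$.

For Theorem 3.1(a), take $\ell=h$. Letting $n\to\infty$ and then $\Xi\to\infty$ in Lemma 7.1 shows that $\varepsilon=o_P(1)$. For fixed $T$, Lemma 7.2(b) and dominated convergence give $R_T=o_P(1)$. Now let $n\to\infty$, then $T\to\infty$, and finally $\gamma\to0$.

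For Theorem 3.2, take $\ell=h^2$, $\Xi=\delta_n^{-2/\beta}$ and $T=\sqrt{\log n}$. Again $\varepsilon=o_P(1)$, and the two lemmas give
$$\varepsilon=O_P(\delta_n^{1-3/\beta}\log n+h),\qquad R_T=O_P\big(T^3(h^{(\beta-3)/2}+h\sqrt{\log n})\big).$$
Since $h^{(\beta-3)/2}\le\delta_n^{1-3/\beta}$, the theorem follows from (6.5). We have also shown that, on $\mathcal R_\eta$ and uniformly in $P$,
$$\|H_n^P-\mathrm{Ch}_\kappa\|_\infty=O_P\big((h^{(\beta-3)/2}+h)\log^4n\big). \tag{6.6}$$
∎

### 6.2 Proof of Theorem 3.1(b)

**Step 1: Construct the generator.** Put $r_i=2^{-i}$. Since (3.1) fails, $\sum_iL(r_i)=\infty$. Choose finite sets $J_m\subset[m,\infty)$ with $1\le\sum_{i\in J_m}L(r_i)\le2$. Put $\alpha_i=\sqrt{r_i}$ and $n_i=\lceil\alpha_i^2/\omega(r_i)\rceil\ge r_i^{-2}$. For large $m$, use distinct observations $(X_{il},Y_{il})$ to define
$$Q^{[m]}=\Big(1-\sum_{i\in J_m}\alpha_i\Big)P+\sum_{i\in J_m}\frac{\alpha_i}{n_i}\sum_{l\le n_i}N(X_{il},r_i^2I_d)\otimes\delta_{Y_{il}} .$$
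Then $Q^{[m]}\to P$ in total variation.

**Step 2: Bound the collisions.** We have $\omega(r)\ge L(1)r^{7/2}$ and $c_P(r)\le r^4$, so Assumption 3.1 holds. Pairs drawn from the same observation contribute at most
$$\sum_i\omega(r_i)\min\{1,(r/r_i)^4\}\le L(r)\sum_{r_i\le r}r_i^3+r^{7/2}L(r)\sum_{r_i>r}r_i^{-1/2}\le C\omega(r).$$
The remaining pairs contribute a nondecreasing function with mean at most $r^4$. By (2.1), it is at most $O_P(1)\,\omega(r)$, uniformly in $m$.

**Step 3: Show that the slope can be negative.** Fix $(w,t)$ with $w_1>0$. Let $q_j$ and $\lambda_m$ be the analogues of $p_j$ and $\lambda$ under $Q^{[m]}$. Observation $(i,l)$ contributes to $q_j$ a Gaussian kernel of bandwidth $r_i\|w\|$ and weight $Y_{il}^j\alpha_i/n_i$.

The means of $q_j(t)$ and $q_j'(t)$ tend to $p_j(t)$ and $p_j'(t)$. Their variances are $O(\sum_i\alpha_i^2/(n_ir_i))=o(1)$ and $O(\sum_i\alpha_i^2/(n_ir_i^3))=O(1)$. Hence $\lambda_m=q_1'(t)-aq_0'(t)+o_P(1)$.

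Since $v>0$, the variance of $q_1'(t)-aq_0'(t)$ has exact order $\sum_{i\in J_m}L(r_i)\asymp1$. Its independent summands are $O(\alpha_i/(n_ir_i^2))=o(1)$. The Lindeberg theorem gives $\liminf_m\Pr(\lambda_m<0\mid w,t)>0$. Fatou's lemma and Lemma 7.4 complete the proof. ∎

### 6.3 Proof of Theorem 3.3

For $\xi\in\mathbb R^k$, the vector $\mathbf W^\top\xi$ has the law of $\|\xi\|w\|$ with the outer norm removed, that is, $N(0,\|\xi\|^2I_d)$. The calculation in (6.1) therefore gives
$$\mathrm E_{\mathbf W}|\phi_j^{Q_n}(\xi)-\phi_j^P(\xi)|\le C(1+\sqrt{K_n})\min(1,\|\xi\|^{-\beta/2}).$$
For each $\xi$, the left side tends to zero in probability by weak convergence. Since $\beta/2>k+m$, dominated convergence on the events $\{K_n\le C\}$ shows that
$$\int(1+\|\xi\|)^m|\phi_j^{Q_n}(\xi)-\phi_j^P(\xi)|\,d\xi=o_P(1).$$
Every subsequence has a further subsequence along which these integrals tend to zero almost surely for all $j$. Along it, Fourier inversion gives $Q_n^{\mathbf W}\to_mP^{\mathbf W}$, and stability applies. ∎

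### 6.4 Proof of Theorem 4.1

We show that, with probability bounded below, the memorized sample multiplies $\lambda$ by eight.

**Step 1: Separate the memorized part.** Choose the event $\mathcal E$ of Lemma 7.2 with positive probability. Put $\bar Q_n=(1-\alpha)Q_n'+\alpha P$, so that $Q_n=\bar Q_n+\alpha(P_n-P)$. The Gaussian kernel is positive definite, so $Q\mapsto c_Q(r)$ is convex and $\bar Q_n$ satisfies Assumption 3.2.

Fix $T\ge1$ and $\epsilon\in(0,1)$. By Section 6.1, outside a subset of $\mathcal E$ of vanishing probability, $\bar Q_n$ is $(M',T,\epsilon)$-good with constants $(\tilde a,p,v,\lambda)$. Here $\tilde a=a+o_P(1)$, and $M'$ does not depend on $T$ or $\epsilon$.

**Step 2: Find an event on which the curvature changes.** Fix $(w,t)\in\mathcal E$, and put
$$W_j(y)=h^{-2}(P_n-P)[Y^jI_{hy}],\qquad W=W_1-aW_0,\qquad z(y)=|y|\wedge h^{-1}.$$
Lemma 8.2 gives $\mathrm E\sup_{z(y)\le z}W_j(y)^2\le Cz$ for $z\ge1$. Summing over dyadic $z$ yields
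$$\sup_y\frac{|W_j(y)|}{1+z(y)}=O_P(1),\qquad\Pr\Big\{|W(y)|\ge\frac{z(y)^2}{2M'}\text{ for some }z(y)\ge T'\Big\}\le\frac C{T'^3}. \tag{6.7}$$
The process $W$ converges weakly to $\sqrt v\,\mathbb B$ uniformly on compact sets (van der Vaart and Wellner, 1996, Theorem 2.11.22). Consider the event
$$|\alpha W(y)-7\lambda y^2/2|<\epsilon\ \text{ for }|y|\le T,\qquad\alpha W(y)>-z(y)^2/(2M')\ \text{ for }|y|\ge T. \tag{6.8}$$
Its Brownian analogue has some probability $\pi>0$, by the full support of Wiener measure and independence of increments. Apply the portmanteau theorem on $[-T',T']$, and use (6.7) outside with $T'$ large. This shows that (6.8) has probability at least $\pi/2$ for large $n$. By Fatou's lemma, its probability jointly with $\mathcal E$ is bounded away from zero.

**Step 3: Compare the scales.** The scores of the observations are almost surely distinct, so $\alpha P_n$ adds atoms of mass at most $h^3$. On the event (6.8), outside a set of vanishing probability, (6.7) and Step 1 then show that $Q_n$ is $(8M',T,3\epsilon)$-good with constants $(\tilde a,p,v,8\lambda)$.

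Choose $T$ large and then $\epsilon$ small. By Lemma 7.3, the bootstrap law is as close as we wish to a translate of $\mathrm{Ch}_{2\kappa}$, whatever the center. On the other hand, $H_n^P\to\mathrm{Ch}_\kappa$. The Kolmogorov distance between $\mathrm{Ch}_\kappa$ and the translates of $\mathrm{Ch}_{2\kappa}$ is a positive absolute constant. ∎

### 6.5 Proof of Theorem 4.2

**Step 1: Perturb the probit model.** Divide $[0,1]^d$ into $m^d$ cubes with centers $x_i$, and draw independent uniform signs $\zeta_i$. Let $\psi\ne0$ be smooth, radial, supported in the ball of radius $1/2$, and of integral zero. Add $\sum_i\zeta_i\psi(m(x-x_i))$ to the density of $(X,Y=1)$, and subtract it from that of $(X,Y=0)$. If $\|\psi\|_\infty$ is small, this defines $P^\zeta\in\mathcal P_d$. The mass of each label in each cube is unchanged, so $\mathsf W_1(P^\zeta,P)\le\sqrt d/m$.

Let $\bar\psi$ be the one-dimensional marginal of $\psi$. It is nonzero because $\psi$ is radial. Consider $\mathcal A=\{w_1\ge1,\ \|w\|\le2,\ |t|\le2\sqrt d\}$. For these $w$, the perturbation has no effect when $|t|>2\sqrt d$. On $\mathcal A$, with $z_i=m(t-\langle w,x_i\rangle)/\|w\|$,
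$$p_1^\zeta(t)=p_1(t)+\frac{m^{1-d}}{\|w\|}\sum_i\zeta_i\bar\psi(z_i),\qquad\lambda^\zeta=\lambda+\sum_i\zeta_ig_i,\qquad g_i=\frac{m^{2-d}}{\|w\|^2}\bar\psi'(z_i)+O(m^{1-d}).$$
Only cubes that meet the hyperplane $\langle w,x\rangle=t$ contribute, and there are at most $Cm^{d-1}$ of them.

Call cube $i$ *active* if $|g_i|\ge c_1m^{2-d}$. For small $c_1$ and large $m$, each cube is active on a set of $t$ of length at least $c/m$. Integrating over $t$ and using the upper bound $Cm^{d-1}$ gives:

(★) For any family containing at least half the cubes, at least $cm^{d-1}$ of its members are active on a subset of $\mathcal A$ of probability at least $c_2>0$.

**Step 2: Prove (a).** Apply (★) to all the cubes. On the resulting set, $\sum_ig_i^2\ge cm^{3-d}\ge c$ and $\lambda\le C$. For $d=2,3$, the central limit theorem shows that $\lambda^\zeta<0$ with probability bounded below. For $d=1$, one coefficient has order $m$, and symmetry gives the same conclusion. Now apply Lemma 7.4.

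**Step 3: Prove (b).** Take $m=\lceil(2n)^{1/d}\rceil$ and $\sigma_n=m^{(3-d)/2}$, and draw the data from $P^\zeta$. All statements below are on $\mathcal A$.

We have $\sum_ig_i^2\le C/m$, and $\lambda^\zeta-\lambda$ is $Cm^2$-Lipschitz in $t$. Hoeffding's inequality on a grid of mesh $m^{-3}$ gives $\sup_t|\lambda^\zeta-\lambda|=o_P(1)$. Also, $p_1^\zeta(t)-p_1(t)=O_P(m^{(1-d)/2})=o_P(\sigma_n)$. So, with probability tending to one, the regression function of $Y$ on $S$ is increasing and $(w,t)\in\mathcal R_\eta$ for some $\eta=\eta(d)$. Moreover,
$$(\kappa^\zeta)^3=4vp^{-3}\lambda^\zeta+o_P(\sigma_n).$$

Since $4\le d\le8$, (6.6) with $\beta=d$ gives $\|H_n^{P^\zeta}-\mathrm{Ch}_{\kappa^\zeta}\|_\infty=o_P(\sigma_n)$. The derivative of $\kappa\mapsto\mathrm{Ch}_\kappa(1)$ is bounded away from zero on compact subsets of $(0,\infty)$. Outside an event of vanishing probability, the inequality $\|\hat H-H_n^{P^\zeta}\|_\infty<c_3\sigma_n$ therefore confines $\lambda^\zeta$ to an interval of length $Cc_3\sigma_n$ determined by $\hat H$ and $(w,t)$.

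Condition on the data, on $(w,t)$, and on the signs of the cubes that contain an observation. At least half the cubes are empty, and their signs remain independent and uniform. On the set given by (★) for the empty cubes, $\lambda^\zeta$ has conditional standard deviation at least $c\sigma_n$, and its summands are $o(\sigma_n)$.

By the Berry–Esseen theorem, the interval has conditional probability at most $Cc_3+o(1)$. This is below $1/2$ for small $c_3$. The probability in (b), averaged over $\zeta$, is thus at least $c_2/2-o(1)$. ∎

### 6.6 Proof of Theorem 5.1

Write $\mathrm{pen}(Q)$ for the penalty in (5.1). It is continuous under weak convergence, because the functions $c_Q$ are equicontinuous on $[1/n,1]$.

Empirical measures of large samples approximate $P$ both weakly and in $D$. Each is a total variation limit of images of $P_U$ under continuous piecewise linear maps, and these maps are ReLU networks. The infimum of (5.1) is therefore at most its value at $P$. Thus
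$$nD(Q_n,P_n)^2+\mathrm{pen}(Q_n)\le nD(P,P_n)^2+K+1=O_P(1).$$
The triangle inequality gives $D(Q_n,P)=O_P(n^{-1/2})$. By monotonicity, $c_{Q_n}(r)\le\mathrm{pen}(Q_n)\{\omega(r)+\omega(1/n)\}$ for all $r$. Finally, (3.1) implies $\omega(1/n)=O(n^{-3})$. The remaining claims follow from Theorems 3.1 and 3.2. ∎

## 7 Supporting lemmas

### 7.1 Expansions along a random score

In this subsection Assumption 3.1 and (3.1) hold, and $C$ depends only on $K$ and $\omega$. Write $\|g\|^2=\mathrm E_w\int g(x)^2dx$. The density of $t$ is at most one, so $\mathrm Eg(t)^2\le\|g\|^2$. The uncentered Hardy–Littlewood maximal function $\mathcal Mg$ satisfies $\|\mathcal Mg\|\le C\|g\|$.

By (6.1),
$$\mathrm E_w\int(1+\xi^2)|\phi_j^P(\xi)|^2d\xi\le C+4K\int_0^1\omega(r)r^{-4}dr .$$
Hence, for almost every $w$, the densities $p_j$ exist and are absolutely continuous, and
$$\|p_j'\|^2+\mathrm E_w\|p_j\|_\infty^2\le C. \tag{7.1}$$

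**Lemma 7.1.** Let $Q$ be a fixed law with $c_Q\le K'\omega+b$, where $K'\ge K$, and let $0<\ell\le1/2$. There are functions $q_0,q_1,q_2$ and $\varepsilon>0$ of $(w,t)$ for which (6.2) holds almost surely, with $Q$ in place of $Q_n$. For every $\Xi\ge1$,
$$\mathrm E\varepsilon^2\le C\Big\{\Xi^3\log^2(e+\Xi)D(Q,P)^2+K'\int_0^{1/\Xi}\frac{\omega(r)}{r^4}dr+\frac{b\log^2(1/\ell)}{\ell^3}+\ell^2\Big\}.$$

*Proof.* **Step 1: Bound the spectrum.** Put $\chi(\xi)=\Delta(\xi)^2$ for $|\xi|\le1$, and $\chi(\xi)=\min\{\Delta(\xi)^2,12K'\omega(1/|\xi|)\}$ otherwise. By (6.1), $\Delta^2\le\chi+6b$. Let $E^2=\int(1+\xi^2)\chi(\xi)\,d\xi$. Splitting at $|\xi|=\Xi$ bounds $E^2$ by the first two terms in the lemma.

Fix $j$, and let $\mu=\mathrm E_Q[Y^j;S\in\cdot]-\mathrm E_P[Y^j;S\in\cdot]$. Put $\Pi(x)=\mu(-\infty,x]$. Write $\Pi=\Pi^\flat+\Pi^\sharp$, where $\Pi^\flat$ is the convolution of $\Pi$ with the $N(0,\ell^2)$ density. Let $g=(\Pi^\flat)'$ and $q_j=p_j(t)+g(t)$. The second quantity in (6.2) is then $|\Pi(t+r)-\Pi(t)-g(t)r|$.

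**Step 2: Treat the low frequencies.** Plancherel's theorem and Taylor's formula give
$$\|g\|^2+\|g'\|^2\le C(E^2+b\ell^{-3}),\qquad|\Pi^\flat(t+r)-\Pi^\flat(t)-g(t)r|\le r^2\mathcal Mg'(t).$$

**Step 3: Treat the high frequencies.** We have $\Pi^\sharp=\mu*k$, where $k=1_{[0,\infty)}-\Phi(\cdot/\ell)$ and $|\hat k(\xi)|\le\min(\ell^2|\xi|,1/|\xi|)\le\ell$. Hence
$$\|\Pi^\sharp\|^2\le C(\ell^4E^2+b\ell),\qquad\|\Pi^\sharp(\cdot+\rho)-\Pi^\sharp\|^2\le C(\rho^2\ell^2E^2+b\rho).$$

We use Rademacher–Menshov chaining. Let $\rho_i=2^{-i}\ell$ and $i_0=\lceil3\log_2(1/\ell)\rceil$. Let $\Omega(t)$ be the maximum of $|\Pi^\sharp(t+x)|$ over $x\in\rho_{i_0}\mathbb Z\cap[0,\ell)$. Each such $x$ is reached from zero by at most one step of each length $\rho_i$, and there are at most $2^i$ possible steps of that length. Bounding each maximum by the root of a sum of squares gives
$$\|\Omega\|\le\|\Pi^\sharp\|+C\sum_{i=1}^{i_0}2^{i/2}\big(\rho_i\ell E+\sqrt{b\rho_i}\big)\le C\big(\ell^2E+i_0\sqrt{b\ell}\big).$$
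Put $\Omega^*(t)=\sum_{l\in\mathbb Z}\Omega(t+l\ell)/(1+l^2)$. Then $\|\Omega^*\|\le C\|\Omega\|$, and
$$|\Pi^\sharp(t+r)|\le C\Omega^*(t)(1+r^2/\ell^2)\qquad\text{for all }r\in\rho_{i_0}\mathbb Z .$$

Since $Y^j\ge0$, the function $\Pi^\sharp$ is the sum of a nondecreasing function and a function with Lipschitz constant at most $\|p_0\|_\infty+1/\ell$. As $\rho_{i_0}\le\ell^4$, the last bound extends to all $r$ with a larger $C$ and an added term $\ell^3(1+\|p_0\|_\infty)$.

Finally, let $\varepsilon$ be the sum over $j$ of $|g(t)|+\mathcal Mg'(t)+C\ell^{-2}\Omega^*(t)+C\ell(1+\|p_0\|_\infty)$. ∎

**Lemma 7.2.**

- (a) For $\eta,\gamma>0$, there are $M=M(\eta,\gamma,K,\omega)\ge1$ and an event $\mathcal E\subset\mathcal R_\eta$ with $\Pr(\mathcal R_\eta\setminus\mathcal E)\le\gamma$ on which the following hold. We have $\theta(P)=a$, $\ p,v,\lambda\in[1/M,M]$, and $\|p_0\|_\infty+\mathrm E_P|S-t|\le M$. For all $r$ and $j\le2$,
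$$|N_j(r)|\le Mr^2,\qquad N_1(r)-aN_0(r)\ge(r^2\wedge1)/M .$$
- (b) For $T\ge1$, the variable $R_T=h^{-2}\sum_{j\le1}\sup_{|r|\le Th}|N_j(r)-p_j'(t)r^2/2|$ satisfies
$$\mathrm ER_T^2\le CT^6\Big\{h^2+\int_0^1\min(1,h^2/r^2)\,\omega(r)r^{-4}dr\Big\}.$$

*Proof.* (a) By (7.1) and Markov's inequality, there is $M_0$ that bounds $|t|$, $\|p_0\|_\infty$, $\mathrm E_P|S-t|$ and each $\mathcal Mp_j'(t)$, outside an event of probability $\gamma/2$. Then $|p_j(t+x)-p_j(t)|\le M_0|x|$. This gives all the upper bounds. On $\mathcal R_\eta$ we also have $p\ge\eta$ and $v\ge\eta^2$.

Fix $w$. Write $f=f_P$ and $\mathcal T=\{t:(w,t)\in\mathcal R_\eta\}$. By Lemma 8.1, $A(x)=\mathrm E_P[(Y-f(S))1\{S\le x\}]$ is nonnegative. For $t\in\mathcal T$ we have $\{f\le f(t)\}=(-\infty,t]$, so $A(t)=0$. Therefore $0=A'(t)=p_1(t)-f(t)p_0(t)$, that is, $f(t)=a$.

The functions $f$ and $p_1/p_0$ agree on $\mathcal T$, so their derivatives agree almost everywhere on $\mathcal T$. Thus $\lambda=pf'(t)\ge\eta^2$. Also,
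$$N_1(r)-aN_0(r)=A(t+r)+\int_t^{t+r}(f-f(t))p_0\ge\int_t^{t+r}(f-f(t))p_0. \tag{7.2}$$

It remains to bound the growth of $f$ from below. Let $B$ be the set of $t\in\mathcal T\cap[-M_0,M_0]$ such that $|f(t+x)-f(t)|<\iota|x|$ for some $0<|x|\le1$. An increment of $f$ is at least the integral of $f'$. So each $t\in B$ lies in an open interval $J$ of length at most two with $|J\cap\mathcal T|<(\iota/\eta)|J|$.

Any compact subset of $B$ is covered by finitely many such intervals, with no point in more than two. Hence $|B|\le4(M_0+2)\iota/\eta$, which is at most $\gamma/2$ for small $\iota$. For $t\notin B$, insert $|f(t+x)-f(t)|\ge\iota|x|$ in (7.2), and use $p_0(t+x)\ge\eta/2$ for $|x|\le\eta/(2M_0)$. This gives the lower bound.

(b) The supremum is at most $Th\int_{-Th}^{Th}|p_j'(t+x)-p_j'(t)|\,dx$. For $|x|\le Th$, Plancherel's theorem gives
$$\|p_j'(\cdot+x)-p_j'\|^2\le CT^2\int\xi^2\min(1,h^2\xi^2)\,\mathrm E_w|\phi_j^P(\xi)|^2d\xi .$$
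Apply (6.1) and Minkowski's inequality. ∎

### 7.2 The sampling law under a rough distribution

**Lemma 7.3.** Let $Q$ be $(M,T,\epsilon)$-good with constants $(a,p,v,\lambda)$, where $T\ge1$ and $n\ge2$. Put $\kappa=(4v\lambda)^{1/3}/p$. With $C$ depending only on $M$,
$$\sup_x\big|\Pr\{\theta(Q^{(n)})\le a+xh\}-\mathrm{Ch}_\kappa(x)\big|\le CT^4(\epsilon+h\log n)+Ce^{-T^3/C}.$$

*Proof.* We may assume that $T$ is large and $T^4(\epsilon+h\log n)$ is small, in terms of $M$. By monotonicity and the tail bound for $\mathbb D$, it suffices to treat $|x|\le T/(8M^2)$. Put $u=a+xh$ and
$$\Psi(y)=h\sum_{i\le n}(Y_i-u)I_{hy}(S_i),$$
where the sum runs over the draws from $Q$. Let $\Psi_+$ and $\Psi_-$ be the infima over $y\ge0$ and $y\le0$. By Lemma 8.1,
$$\{\Psi_+<\Psi_-\}\subset\{\theta(Q^{(n)})\le u\}\subset\{\Psi_+\le\Psi_-\}. \tag{7.3}$$

**Step 1: Localize.** For $z=|y|\wedge h^{-1}\ge T$, (G1) gives
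$$\mathrm E\Psi(y)\ge z^2/M-M-2M|x|z\ge z^2/(2M).$$
On a shell $z_0\le z<2z_0$, the indicators are supported on an interval of mass at most $Chz_0$. By Lemma 8.2, $\Psi$ is positive throughout the shell except with probability $e^{-z_0^3/C}$. Sum over dyadic shells, and note that $\Psi(0)=0$. Both infima may thus be restricted to $|y|\le T$, at a cost of $Ce^{-T^3/C}$.

**Step 2: Couple with Brownian motion.** The window $(t-Th,t+Th]$ has mass $\pi\le CTh$. The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poi}(n\pi)$ is at most $\pi$ (Barbour and Hall, 1984). At this cost, we replace the sample in the window by a Poisson process of intensity $nQ$. The two sides of $t$ are now independent. We treat $y\ge0$; the other side is the same.

Order the points by $S$, breaking ties at random, and parametrize by the expected number of points. The centered sum of the $Y_i-u$ has independent increments. Over a block of length at most one, its increment $\xi$ is a centered compound Poisson variable with jumps bounded by two and variance $\sigma^2\le4$. Its moment generating function gives $\mathrm E(\cosh\xi-1)\le C\sigma^2$. Hence $\mathrm E|\xi|^3e^{|\xi|/2}\le C\sigma^2$, and Lemma 8.3 applies with an absolute constant.

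There are at most $n+1$ blocks. Except with probability $C/n$, the oscillations of both the Poisson and the Brownian paths within blocks are $O(\log n)$. We therefore obtain a coupling in which, except with probability $C/n$,
$$\sup_{0\le y\le T}|\Psi(y)-\mathrm E\Psi(y)-\sqrt v\,\mathbb B(y')|\le Ch\log n,\qquad y'=\frac{\mathrm E_Q[(Y-u)^2I_{hy}]}{hv}.$$

**Step 3: Change the clock.** By (G2), $|y'-y|\le C(\epsilon+T^2h)$, and the jumps of $y\mapsto y'$ are at most $C\epsilon h$. Put
$$\Lambda(y)=\sqrt v\,\mathbb B(y)+\lambda y^2/2-xpy,\qquad\delta=T^3(\epsilon+h\log n).$$
Using (G2) for the mean gives $|\Psi(y)-\Lambda(y')|\le C\delta$ on $[0,T]$.

The range of $y'$ is $C\epsilon h$-dense in $[0,T-1]$. Except with probability $C/n$, the oscillation of $\mathbb B$ over such gaps is at most $C\sqrt{(\epsilon+h)h\log n}\le C\delta$. For $y\ge T/2$, the drift of $\Lambda$ is at least $\lambda y^2/4$. So $\Lambda$ attains its infimum $\Lambda_+$ over $y\ge0$ in $[0,T/2]$, except with probability $Ce^{-T^3/C}$. Outside these events, $|\Psi_+-\Lambda_+|\le C\delta$. Likewise $|\Psi_--\Lambda_-|\le C\delta$.

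**Step 4: Prove anti-concentration.** By symmetry, assume $x\le0$. Fix $z\ge0$, and let $\tau$ be the first $y\ge0$ with $\Lambda(y)=-z$. On $[\tau,\tau+1]$, the slope of the drift is at most $C(T+\tau)$. For $\mu\ge0$, the reflection formula gives
$$\Pr\Big\{\min_{0\le y\le1}(\mathbb B(y)+\mu y)\ge-\rho\Big\}=\Phi(\mu+\rho)-e^{-2\mu\rho}\Phi(\mu-\rho)\le(1+2\mu)\rho .$$
When finite, $\tau$ is at most the last zero of $\sqrt v\,\mathbb B(y)+\lambda y^2/2$, which has bounded mean. The strong Markov property gives $\Pr(-z-\rho\le\Lambda_+\le-z)\le CT\rho$. Since $\Lambda_+$ and $\Lambda_-$ are independent, $\Pr(|\Lambda_+-\Lambda_-|\le C\delta)\le CT\delta$.

By (7.3), it remains to compute $\Pr(\Lambda_+<\Lambda_-)$. Completing the square and rescaling, the minimizer of $\Lambda$ has the law of $xp/\lambda+(4v/\lambda^2)^{1/3}\mathbb D$. It is positive with probability $\mathrm{Ch}_\kappa(x)$. ∎

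**Lemma 7.4.** In the probit model, let $Q^{[m]}$ be random laws, each depending on finitely many observations and on training randomness. Suppose that, for $w\ne0$, their densities $q_0>0$ and $q_1$ are continuously differentiable. Put $\lambda_m=q_1'(t)-q_1(t)q_0'(t)/q_0(t)$. If $\liminf_m\Pr(w_1>0,\lambda_m<0)>0$, then the bootstrap from $Q_n=Q^{[m_n]}$ is inconsistent for some $m_n\to\infty$.

*Proof.* Under $P$,
$$\mathrm E[Y\mid S=t]=\Phi\Big(\frac{w_1t}{\|w\|\sqrt{2\|w\|^2-w_1^2}}\Big).$$
So every $(w,t)$ with $w_1>0$ lies in some $\mathcal R_\eta$, and $H_n^P\to\mathrm{Ch}_\kappa$ there by Lemma 7.3.

Fix $Q=Q^{[m]}$ and $(w,t)$ with $\lambda_m<0$, and put $u=f_Q(t)$. The function $r\mapsto\mathrm E_Q[(Y-u)I_r]$ has no minimum at zero: if its first derivative vanishes there, its second derivative is $\lambda_m$. By Lemma 8.1, $t$ lies strictly between the right endpoints of $\{f_Q<u\}$ and $\{f_Q\le u\}$, and both sets attain the infimum.

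Replace $u$ by $u+A/\sqrt n$. The infimum over $r\ge0$ falls by at least $cA/\sqrt n$, while that over $r\le0$ does not fall. Passing to $Q^{(n)}$ changes both by $O_P(n^{-1/2})$, by Lemma 8.2. The same argument applies to $u-A/\sqrt n$. Lemma 8.1 now gives $\theta(Q^{(n)})-\theta(Q)=O_P(n^{-1/2})$.

Thus $H_n^Q$ tends to a point mass at zero. For each $m$, it follows that
$$\Pr\big(w_1>0,\ \lambda_m<0,\ \|H_n^{Q^{[m]}}-H_n^P\|_\infty<1/4\big)\to0 .$$
Let $m_n\to\infty$ slowly enough that this persists and that $Q^{[m_n]}$ uses at most $n$ observations. Then take $\eta$ small. ∎

## 8 Auxiliary results

**Lemma 8.1 (Isotonic projection; Barlow et al., 1972, Chapter 7).** For every lower half-line $J$, including $\emptyset$ and $\mathbb R$, we have $\mathrm E_Q[(Y-f_Q(S))1\{S\in J\}]\ge0$. Equality holds for $J=\{f_Q\le u\}$ and $J=\{f_Q<u\}$.

Consequently, these two sets minimize $\mathrm E_Q[(Y-u)1\{S\in J\}]$ over lower half-lines. This gives the usual switch relation. Let $m_+$ and $m_-$ be the infima of $\mathrm E_Q[(Y-u)I_r]$ over $r\ge0$ and $r\le0$. Then $m_+<m_-$ implies $f_Q(t)\le u$, and $m_+>m_-$ implies $f_Q(t)>u$.

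**Lemma 8.2 (van der Vaart and Wellner, 1996, Theorem 2.14.1; Bousquet, 2002).** Let $(S_i,Y_i)$ be i.i.d., let $|g|\le2$, and let $J\ni t$ be an interval of mass at most $\pi$. Put
$$Z=\sup_{t+r\in J}\Big|\sum_{i\le n}\big(g(Y_i)I_r(S_i)-\mathrm E[g(Y)I_r]\big)\Big| .$$
Then, with $C$ absolute, $\mathrm EZ^2\le Cn\pi$ and $\Pr(Z\ge C\sqrt{n\pi}+z)\le\exp\{-z^2/(C(n\pi+z))\}$ for $z>0$.

**Lemma 8.3 (Sakhanenko, 1984).** Let $\xi_1,\dots,\xi_N$ be independent and centered, with $\tau\mathrm E|\xi_i|^3e^{\tau|\xi_i|}\le\mathrm E\xi_i^2$ for some $\tau>0$. They can be coupled with independent centered Gaussian variables $\xi_i'$ of the same variances so that, with $c>0$ absolute,
$$\mathrm E\exp\Big(c\tau\max_k\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|\Big)\le1+\tau\Big(\sum_i\mathrm E\xi_i^2\Big)^{1/2}.$$
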